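\documentclass[11pt]{article}

\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Li}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}

\title{Tight Bounds for Two-Round Perfectly Secure\\ Message Transmission from MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Perfectly Secure Message Transmission (PSMT), Alice must convey an $\ell$-bit secret to Bob, with no leakage and no error, over $n=2t+1$ channels of which $t$ belong to an unbounded adversary. Spini and Z\'emor gave a two-round protocol in which Bob opens with random codewords of an MDS code. It costs $O(n^2\log n)$ bits for a one-bit secret, and they expected that going below $n^2$ would take a different approach.

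We prove this expectation in the following form. If Bob opens with independent random MDS codewords, or with any message whose shares are $(t+1)$-wise independent, then Alice must send $n^2/4-O(n)$ bits, however she computes her reply. A matching protocol, in which Alice runs in exponential time, shows that the optimal cost for such first rounds is $\Theta(n\ell+n^2)$. The method also gives $\Omega(n^{3/2})$ when Bob uses any linear code in which the rank of a set of channels depends only on its size. In the Network Coding model of Spini and Z\'emor it gives a tight $\Theta(n\ell+n^3)$ when Bob uses MRD codes of dimension $t+1$. Finally, every two-round protocol, with no restriction, needs $2n\ell$ bits. Resch and Yuan had shown this under an additional assumption.
\end{abstract}

\textbf{Keywords}: Perfectly Secure Message Transmission, Lower Bounds

\section{Introduction}\label{sec:intro}

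Perfectly Secure Message Transmission (PSMT) goes back to Dolev, Dwork, Waarts and Yung~\cite{DDWY}. Alice and Bob are joined by $n$ two-way channels, and an adversary Eve of unlimited computing power reads and rewrites $t$ of them. Alice has a secret of $\ell$ bits, which Bob must always recover and about which Eve must learn nothing. We study the extreme case in which this is possible: $n=2t+1$ channels and two rounds, the first from Bob to Alice and the second from Alice to Bob.

We call the total number of transmitted bits the \emph{cost} of a protocol. The \emph{communication complexity} is the cost for $\ell=1$, and the \emph{transmission rate} is the cost divided by $\ell$.

The first two-round protocol of polynomial cost is due to Sayeed and Abu-Amara~\cite{SA}. Srinathan, Narayanan and Pandu Rangan~\cite{SNR} showed that the rate is at least $n$ (see also~\cite{FFGV}). Rate $O(n)$ was reached by Agarwal, Cramer and de Haan~\cite{ACH} in exponential time, and then by Kurosawa and Suzuki~\cite{KS} in polynomial time. The latter authors asked how short the secret can be at this rate.

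Spini and Z\'emor~\cite{SZ} replaced the structured arrays of earlier protocols by a very simple first round: Bob sends independent random words of an MDS code. They obtained communication complexity $O(n^2\log n)$, rate $O(n)$ for secrets of $O(n\log n)$ bits, and rate $5n+o(n)$ for long secrets. Resch and Yuan~\cite{RY} later lowered the rate to $(2+o(1))n$ and proved it optimal under an additional assumption on the protocol. For a one-bit secret, the published lower bounds that we know of are linear in $n$. Spini and Z\'emor closed their paper with the opinion that a subquadratic protocol, if there is one, would have to be built quite differently from theirs.

Our main result turns this opinion into a theorem. \emph{If Bob's first message consists of independent random MDS codewords, then Alice must send at least $t/2-2$ bits on every channel} (Corollary~\ref{cor:mds}). Bob may send any number of codewords, of any dimensions and over any alphabets. Nothing is assumed about Alice: her reply may be randomized, non-linear, and different on each channel. So no replacement for the pseudo-basis or for the broadcast steps of~\cite{SZ} can lead to a subquadratic protocol.

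The bound is tight up to a constant factor. We give a protocol with a Reed-Solomon first round and cost $2n\ell+O(n^2+n\log\ell)$, in which Alice runs in exponential time (Theorem~\ref{thm:upper}). It removes a factor $\log n$ from both the communication complexity and the secret length of~\cite{SZ}. The optimal cost with an MDS first round is therefore
\[
\Theta(n\ell+n^2).
\]
For this class the question of Kurosawa and Suzuki has a complete answer: rate $O(n)$ is possible if and only if $\ell=\Omega(n)$.

The lower bound follows from a more general statement (Theorem~\ref{thm:main}), which reaches beyond MDS codes. Suppose that Bob sends a random word of a linear code in which the rank of a set of channels depends only on its size. This covers the horizontal-and-vertical arrays of earlier work, symmetric bivariate polynomials and folded Reed-Solomon codes. We show that the cost is then $\Omega(n^{3/2})$ (Theorem~\ref{thm:sym}). All our superlinear bounds need a hypothesis on the first round. For unrestricted two-round protocols we prove that the cost is at least $2n\ell$ (Theorem~\ref{thm:rate}), which removes the assumption from the result of Resch and Yuan.

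Lastly, we treat the Network Coding model of~\cite[Section~7]{SZ}, where Eve reads and injects linear combinations over $\F_q$. The protocol given there opens with codewords of an MRD code of dimension $t+1$. Counting its transmissions gives order $n^4$ field symbols for a short secret, and a rate of order $n^2$. We show that the optimum with such a first round is $\Theta(n\ell+n^3)$ symbols for a secret of $\ell$ symbols, and that the optimal rate for long secrets is again $2n$ (Theorems~\ref{thm:ranklower} and~\ref{thm:rankupper}).

\section{Proof Overview}\label{sec:overview}

Suppose that Bob sends a random word $x$ of an MDS code of dimension $t+1$, and that Eve overwrites her $t$ channels with random symbols. Alice then receives a uniformly random word, whichever channels were attacked.

Single out a channel $i$ and split the others into two halves $T$ and $T'$. Let $y$ be obtained from $x$ by randomizing $T$, and $y'$ by randomizing $T'$. Bob may receive the reply to $y$ on the half $T'$ and the reply to $y'$ on the half $T$, and then only channel $i$ can tell him which half to believe. So the two replies must differ on channel $i$ whenever they carry different secrets.

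Now let $z$ be a value that Alice sends on channel $i$ with probability $p$. By privacy, $p$ is the same for the secrets $0$ and $1$. If Alice is deterministic, we get two sets of received words, both of density $p$, and no pair $(y,y')$ as above may go from the first set to the second. For one fixed partition such sets are easy to find, even with constant $p$. But Alice does not know the partition. We show that for a \emph{random} partition the words $y$ and $y'$ behave like independent words, up to a correlation of about $2^{-t/2}$. This forces $p$ to be at most about $2^{-t/2}$.

The correlation is small for two reasons. Functions of few coordinates cannot notice the code, because any $t+1$ of its symbols are independent. Functions that involve many coordinates are almost erased when a random half of the word is randomized.

The protocol uses the fact that Alice can explain what she receives in fewer than $2^n$ ways. She lists them, and picks hash functions with a description of $O(n+\log\ell)$ bits that behave well on the whole list. One sacrificed codeword then shows Bob every altered channel. When there are many, a constant number of hash bits per coordinate exposes enough of them for this word to be sent cheaply.

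\smallskip

Section~\ref{sec:setting} fixes the model and proves the two lemmas behind the lower bounds. Section~\ref{sec:rate} gives the bound on the rate, and Section~\ref{sec:lower} the superlinear bounds. The matching protocol is in Section~\ref{sec:protocol}. Section~\ref{sec:rank} deals with the Network Coding model, and Section~\ref{sec:conclusion} discusses the limits of our results.

\section{Setting and Techniques}\label{sec:setting}

\subsection{Two-Round Protocols}

Throughout, $n=2t+1$ with $t\geq1$, and $\ell\geq1$. Logarithms and entropies are in base $2$. We write $[n]=\{1,\dots,n\}$, and $x_A$ for the restriction of a word $x$ to a set $A$ of coordinates.

Bob first draws a random word $X=(X_1,\dots,X_n)$ and sends the \emph{share} $X_j\in\X_j$ over channel $j$. Alice receives a word $Y$. From $Y$, her secret $s\in\{0,1\}^\ell$ and her own coins she computes a \emph{reply} $Z=(Z_1,\dots,Z_n)$, and sends $Z_j\in\Z_j$ over channel $j$. Bob computes his output from his coins and from what he receives. The alphabets are finite, and the cost is $\sum_j(\log|\X_j|+\log|\Z_j|)$.

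Eve chooses a set of at most $t$ channels, which she reads and may overwrite in both rounds. Her \emph{view} consists of her coins and of what she reads. The protocol is \emph{reliable} if Bob always outputs $s$. It is \emph{private} if, for each strategy of Eve, the law of her view does not depend on $s$. ``Protocol'' will always mean a private and reliable two-round protocol.

We use reliability only through the next lemma, a standard indistinguishability argument in the style of~\cite{DDWY}. Here ``possible'' means ``of positive probability''.

\begin{lemma}\label{lem:confuse}
Let $x$ be a possible first message and let $T,T'$ be sets of at most $t$ channels. Let $y$ agree with $x$ outside $T$, and let $y'$ agree with $x$ outside $T'$. Let $z$ be a possible reply to $y$ with secret $s$, and $z'$ a possible reply to $y'$ with secret $s'$. If $z$ and $z'$ agree outside $T\cup T'$, then $s=s'$.
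\end{lemma}

\begin{proof}
Fix coins of Bob that produce $x$. Let $z''$ equal $z'$ on $T$ and $z$ elsewhere. Then $z''$ differs from $z$ only in $T$, and from $z'$ only in $T'$. Holding $T$, Eve can turn $x$ into $y$ and $z$ into $z''$. Holding $T'$, she can turn $x$ into $y'$ and $z'$ into $z''$. Bob gives the same output in both executions.
\end{proof}

\subsection{Randomizing Complementary Halves}

Let $\nu=\bigotimes_{j\in N}\nu_j$ be a product distribution on a finite set, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. We recall the Efron-Stein decomposition~\cite[Section~8.3]{OD}. Every real function $f$ is a sum $\sum_{A\subseteq N}f_A$, where $f_A$ depends only on the coordinates in $A$ and becomes zero when averaged over any one of them. The $f_A$ are pairwise orthogonal, and $f_\emptyset=\Ex_\nu f$.

The following lemma is our main tool. An orthogonal expansion, followed by Cauchy-Schwarz over two blocks of coordinates of an MDS code, was used by Benhamouda et al.~\cite{BDIR} to study leakage from secret sharing. Their functions are products of functions of single shares. Ours are arbitrary, and the decay comes from the randomness of the partition.

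\begin{lemma}\label{lem:mix}
Let $|N|=2t$, let $1\leq w\leq t$ and $\rho\geq0$. Let $\mu$ be a distribution on the same set as $\nu$ whose marginals satisfy
\[
\mu_A=\nu_A\ \text{ for }|A|\leq w,\qquad \mu_A\leq2^\rho\,\nu_A\ \text{ pointwise for }|A|=t.
\]
Draw $x$ from $\mu$ and, independently, a uniformly random partition $(T,T')$ of $N$ into two sets of size $t$. Obtain $y$ from $x$ by redrawing the coordinates in $T$ from $\nu$, and $y'$ by independently redrawing those in $T'$. Then for all real functions $f$ and $g$,
\[
\bigl|\,\Ex[f(y)g(y')]-\Ex_\nu f\cdot\Ex_\nu g\,\bigr|\ \leq\ 2^{\rho+2-w/2}\,\|f\|\,\|g\|.
\]
\end{lemma}

\begin{proof}
For a given partition and $r\geq0$, put
\[
F_r=\sum_{A\subseteq T',\,|A|=r}f_A,\qquad G_r=\sum_{A\subseteq T,\,|A|=r}g_A .
\]
Given $x$ and the partition, $f(y)$ and $g(y')$ are independent, with means $\sum_rF_r(x)$ and $\sum_rG_r(x)$. Hence
\begin{equation}\label{eq:expand}
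\Ex[f(y)g(y')]=\sum_{r,r'\geq0}\Ex_T\,\Ex_\mu[F_rG_{r'}].
\end{equation}
The term $r=r'=0$ is $\Ex_\nu f\cdot\Ex_\nu g$.

Suppose that $0<r+r'\leq w$. Then $F_rG_{r'}$ is a sum of products $f_Ag_{A'}$ with $A$ and $A'$ disjoint and not both empty. Each product depends on at most $w$ coordinates, so its mean under $\mu$ equals its mean under $\nu$, which is zero.

For the other terms, let $a_r^2=\sum_{|A|=r}\|f_A\|^2$ and $b_r^2=\sum_{|A|=r}\|g_A\|^2$. The function $F_r$ depends only on the $t$ coordinates in $T'$. A fixed set of size $r$ lies in $T'$ with probability $\binom tr/\binom{2t}r\leq2^{-r}$. Therefore
\[
\Ex_T\,\Ex_\mu[F_r^2]\leq2^\rho\,\Ex_T\|F_r\|^2\leq2^{\rho-r}a_r^2,
\]
and likewise for $G_{r'}$. By Cauchy-Schwarz, the term $(r,r')$ of~\eqref{eq:expand} has absolute value at most $2^{\rho-(r+r')/2}a_rb_{r'}$. By Cauchy-Schwarz again, $\sum_{r+r'=d}a_rb_{r'}\leq\|f\|\|g\|$ for each $d$. We conclude with $\sum_{d>w}2^{-d/2}=2^{-w/2}/(\sqrt2-1)<2^{2-w/2}$.
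\end{proof}

\section{A First Lower Bound}\label{sec:rate}

Lemma~\ref{lem:confuse} alone determines the optimal rate. The bound on the second round below is the known one~\cite{SNR,FFGV}. What is new is that the first round obeys the same bound in every protocol.

\begin{thm}\label{thm:rate}
Run any protocol on a uniformly random secret, with no tampering. For every channel $j$ and every set $B$ of $t$ other channels,
\[
H(X_j\mid X_B)\geq\ell\qquad\text{and}\qquad H(Z_j\mid X)\geq\ell .
\]
In particular, every protocol has cost at least $2n\ell$.
\end{thm}

\begin{proof}
Let $S$ be the secret, and let $(s,x,z)$ and $(s',x',z')$ be two possible values of $(S,X,Z)$.

\emph{First round.} Suppose that $x_B=x'_B$, $x_j=x'_j$ and $z_B=z'_B$. Apply Lemma~\ref{lem:confuse} with
\[
y=x,\quad T=\{j\},\qquad y'=x',\quad T'=[n]\setminus(B\cup\{j\}).
\]
The set $T'$ has size $t$, and the complement of $T\cup T'$ is $B$, so $s=s'$. Thus $S$ is a function of $(X_B,Z_B,X_j)$. By privacy, $S$ is independent of $(X_B,Z_B)$. Hence
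\[
\ell=H(S\mid X_B,Z_B)\leq H(X_j\mid X_B,Z_B)\leq H(X_j\mid X_B).
\]

\emph{Second round.} Suppose that $x=x'$ and $z_j=z'_j$. Apply Lemma~\ref{lem:confuse} with $y=y'=x$ and any partition $(T,T')$ of the other channels into halves. It gives $s=s'$, so $S$ is a function of $(X,Z_j)$, and $\ell=H(S\mid X)\leq H(Z_j\mid X)$.
\end{proof}

\section{The Superlinear Lower Bounds}\label{sec:lower}

Section~\ref{sec:main} proves a general bound on the length of the reply. Sections~\ref{sec:mds} and~\ref{sec:sym} apply it to MDS codes and to symmetric linear codes.

\subsection{The Length of the Reply}\label{sec:main}

Bob's message may have a part that Eve can always read, for instance a word of a code of dimension at most $t$. We only ask for independence once this part is fixed.

\begin{definition}\label{def:indep}
Let $1\leq w\leq t$ and $\rho\geq0$. The first round is \emph{$(w,\rho)$-regular} if there is a random variable $V$ that can be computed from any $t$ shares, and such that, conditioned on any value of $V$:
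\begin{itemize}
\item[(i)] any $w+1$ shares are independent;
\item[(ii)] the joint law of any $t+1$ shares is pointwise at most $2^\rho$ times the product of their laws.
\end{itemize}
\end{definition}

For example, a $(t+1)$-wise independent first message is $(t,0)$-regular, with $V$ constant.

\begin{remark}\label{rem:rho}
Suppose that (i) holds and that, given $V$, each share is uniform on a set of size at most $2^b$. Then (ii) holds with $\rho=(t-w)b$. Indeed, the probability of a value of $t+1$ shares is at most the probability of its first $w+1$ entries.
\end{remark}

\begin{thm}\label{thm:main}
Consider a protocol with a $(w,\rho)$-regular first round, and a set $B$ of $t$ channels. Eve has a strategy on $B$ under which, for every secret, every $i\in B$ and every $z\in\Z_i$,
\[
\Pr[Z_i=z]\leq2^{2\rho+2-w/2}.
\]
Consequently $\log|\Z_i|\geq w/2-2\rho-2$ for every channel $i\in[n]$.
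\end{thm}

\begin{proof}
Eve computes the value $v$ of $V$ from $X_B$. Let $\nu_j$ be the law of $X_j$ given $V=v$. For each $j\in B$ she replaces $X_j$ by a fresh independent sample $Y_j$ of $\nu_j$.

Fix $i\in B$, a value $z\in\Z_i$ and two distinct secrets $s,s'$. Fix also a possible value $(v,a)$ of $(V,Y_i)$, so that $\nu_i(a)>0$. Put $N=[n]\setminus\{i\}$ and $\nu=\bigotimes_{j\in N}\nu_j$. For a word $y$ indexed by $N$, let $f(y)$ be the probability that Alice sends $z$ on channel $i$ when her secret is $s$ and she receives $a$ on channel $i$ and $y$ on the others. Define $g(y)$ in the same way with $s'$.

\emph{Using reliability.} Let $\mu$ be the law of $X_N$ given $V=v$ and $X_i=a$. Conditions (i) and (ii), applied to sets that contain $i$, say that $\mu$ satisfies the hypotheses of Lemma~\ref{lem:mix}. Draw $x,T,T',y,y'$ as in that lemma, and extend the three words by the symbol $a$ at position $i$. Then $x$ is a possible first message, and $i$ is the only channel outside $T\cup T'$. By Lemma~\ref{lem:confuse}, we always have $f(y)g(y')=0$. Write $\epsilon=2^{\rho+2-w/2}$. Since $f$ and $g$ take values in $[0,1]$, Lemma~\ref{lem:mix} gives
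\[
\Ex_\nu f\cdot\Ex_\nu g\leq\epsilon\,\|f\|\|g\|\leq\epsilon\sqrt{\Ex_\nu f\cdot\Ex_\nu g}.
\]
Hence $\min(\Ex_\nu f,\Ex_\nu g)\leq\epsilon$.

\emph{Using privacy.} Return to Eve's strategy and condition on $(V,Y_i)=(v,a)$. Given $V$, her samples are independent of $X$. So the $t+1$ shares outside $B$ keep their law given $V=v$, and by (ii) the law of $Y_N$ is pointwise at most $2^\rho\nu$. The conditional probability of $Z_i=z$ is therefore at most $2^\rho\,\Ex_\nu f$ for the secret $s$, and at most $2^\rho\,\Ex_\nu g$ for the secret $s'$. These two conditional probabilities are equal, because $(V,Y_i,Z_i)$ is a function of Eve's view. Both are thus at most $2^\rho\epsilon$.

Averaging over $(v,a)$ proves the first claim. For the second, choose $B$ containing $i$ and sum over $z$.
\end{proof}

\begin{remark}
The theorem bounds the min-entropy of $Z_i$ for $t$ channels under a single attack. It therefore also bounds the expected length of the reply when prefix-free messages of variable length are allowed.

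Perfect privacy is not essential either. Suppose that Eve's views for $s$ and $s'$ are only within statistical distance $\eta<1$. The proof still shows that the smaller of the two conditional probabilities is at most $2^\rho\epsilon$. Summing gives $1-\eta\leq|\Z_i|\,2^\rho\epsilon$, so the bound on $\log|\Z_i|$ drops by only $\log\frac1{1-\eta}$.
\end{remark}

\subsection{MDS and Almost MDS First Rounds}\label{sec:mds}

We call the first round \emph{MDS} if Bob draws independent uniformly random words of MDS codes of length $n$, and sends the $j$-th symbol of each over channel $j$. The codes need not be linear, and may have different dimensions and alphabets. Recall that in an MDS code of dimension $k$, any $k$ symbols are uniformly distributed and determine the word.

\begin{cor}\label{cor:mds}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] any $t+1$ shares are independent;
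\item[(b)] the first round is MDS;
\item[(c)] the first round has length $n\ell$, the least allowed by Theorem~\ref{thm:rate}.
\end{itemize}
Then $\log|\Z_i|\geq t/2-2$ for every $i$, and the cost is at least $n\ell+n\max(\ell,\,t/2-2)$.
\end{cor}

\begin{proof}
By Theorems~\ref{thm:rate} and~\ref{thm:main}, it is enough to check $(t,0)$-regularity. Case (a) is immediate. In case (b), let $V$ be the list of the words drawn from codes of dimension at most $t$. The other words are independent of $V$ and have $(t+1)$-wise independent symbols. In case (c), Theorem~\ref{thm:rate} forces $H(X_j\mid X_B)=\log|\X_j|$ for all $j$ and $B$, which implies (a).
\end{proof}

The bound degrades gradually when the shares are less independent.

\begin{cor}\label{cor:almost}
Let $0\leq\delta<t$. If all shares lie in the same alphabet and any $t+1-\delta$ of them are jointly uniform, then the cost is at least $n(t-\delta-4)/(4\delta+2)$.
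\end{cor}

\begin{proof}
Let the alphabet have size $2^b$, and let $R=\min_i\log|\Z_i|$. By Remark~\ref{rem:rho}, the first round is $(t-\delta,\delta b)$-regular. Theorem~\ref{thm:main} gives $(2\delta+1)(b+R)\geq R+2\delta b\geq(t-\delta)/2-2$, and the cost is at least $n(b+R)$.
\end{proof}

\subsection{Symmetric Linear First Rounds}\label{sec:sym}

We now allow strong dependencies among the shares, provided that they are spread evenly over the channels.

\begin{definition}
The first round is \emph{symmetric linear} if each $\X_j$ is a vector space over a finite field $\F_q$, the word $X$ is uniform in a subspace $\C\subseteq\X_1\times\dots\times\X_n$, and the dimension of the projection of $\C$ on a set $A$ of channels is a function $r(|A|)$ of the size of $A$.
\end{definition}

For instance, let Bob draw $n$ random polynomials of degree at most $t$, and send over channel $j$ the $j$-th polynomial together with the values of all of them at the $j$-th evaluation point. This horizontal-and-vertical array has $r(a)=a(t+1)+(n-a)\min(a,t+1)$. Even two of its shares are dependent. The next lemma shows that with short shares, dependencies among few channels can only come from a part that Eve always reads.

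\begin{lemma}\label{lem:flat}
A symmetric linear first round with $k=r(1)<t$ is $(w,k^2\log q)$-regular for some $w\geq t-k$.
\end{lemma}

\begin{proof}
For $j\notin A$, let $W_j(A)=\{c_j: c\in\C,\ c_A=0\}$. This subspace shrinks as $A$ grows. Its dimension is $d_{|A|}$, where $d_a=r(a+1)-r(a)$. The $k+2$ integers $d_{t-k-1}\geq\dots\geq d_t$ lie between $0$ and $d_0=k$. Hence $d_{w-1}=d_w$ for some $w$ with $t-k\leq w\leq t$.

It follows that removing one element from a $w$-set $A$ does not change $W_j(A)$. Any two $w$-subsets of $[n]\setminus\{j\}$ are linked by exchanges of single elements. So $W_j(A)$ is the same space $W_j$ for all of them.

Let $V$ be the list of cosets $(X_j+W_j)_{j\in[n]}$. A codeword $c$ that vanishes on a $w$-set has $c_j\in W_j$ for all $j$. Thus $V$ can be computed from any $w$ shares, and so from any $t$. Let $A$ be a $w$-set and $j\notin A$. Given $X_A$, the share $X_j$ is uniform on a coset of $W_j$, namely the one listed in $V$. Therefore, given $V$, each share is uniform on its coset and independent of any $w$ others. This proves (i). Remark~\ref{rem:rho} gives (ii), since $t-w\leq k$ and $|W_j|\leq q^k$.
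\end{proof}

\begin{thm}\label{thm:sym}
Every protocol with a symmetric linear first round has cost at least $n(\sqrt t/2-1)$.
\end{thm}

\begin{proof}
Write the cost as $n\Gamma$. Let $k=r(1)$, $b=k\log q\geq k$ and $R=\min_i\log|\Z_i|$, so that $\Gamma\geq b+R$. If $k\geq t$ there is nothing to prove. Otherwise Lemma~\ref{lem:flat} and Theorem~\ref{thm:main} give $R\geq(t-k)/2-2kb-2$. Hence
\[
t/2\leq R+k/2+2kb+2\leq\Gamma+2\Gamma^2+2\leq2(\Gamma+1)^2 .\qedhere
\]
\end{proof}

\section{A Matching Protocol}\label{sec:protocol}

We now show that Corollary~\ref{cor:mds} is tight for MDS first rounds. We keep the blueprint of~\cite{SZ}: Alice masks the secret with linear forms of the received words, and first exposes some corrupted channels in order to make her other messages cheaper. An exhaustive search over Eve's possible errors already appears in~\cite{ACH}, and the leading term $2n\ell$ was first obtained in~\cite{RY}. Our concern is the additive term.

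\subsection{Codes and Hash Functions}

Put
\[
\kappa=5n+\lceil\log\ell\rceil,\qquad K=\F_{2^\kappa},\qquad m=\lceil\ell/\kappa\rceil,\qquad \tau=\lfloor t/4\rfloor .
\]
Note that $\tau+1>n/8$. Fix distinct points $\alpha_0,\dots,\alpha_n\in K$. Let $\C$ be the Reed-Solomon code of the words $c=(p(\alpha_1),\dots,p(\alpha_n))$ with $\deg p\leq t$, whose minimum distance is $t+1$. Let $h$ be a linear form on $K^n$ with $h(c)=p(\alpha_0)$ on $\C$. For a random codeword, $h(c)$ is uniform and independent of any $t$ symbols.

We need the \emph{$u$-generalized broadcast} of~\cite{KS} and~\cite[Lemma~3]{SZ}. Alice encodes $u+1$ symbols of $K$ in a Reed-Solomon word of dimension $u+1$ and sends one symbol per channel. If Bob knows $u$ of Eve's channels, he deletes them. What is left is a code of distance $2(t-u)+1$ with at most $t-u$ errors, so he can decode. \emph{Ordinary broadcast} is repetition on all channels.

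The \emph{support} of an array with $n$ columns is the set of its non-zero columns, and its \emph{weight} is their number. For an array $v$ with rows $v^{(0)},\dots,v^{(m)}\in K^n$, and for $\theta,\beta,\gamma\in K$, define
\[
\bar v=\sum_{a=0}^m\theta^av^{(a)},\qquad
\phi(\bar v)=\Bigl(\Tr\bigl(\beta\,\gamma^{24(j-1)+i}\,\bar v_j\bigr)\Bigr)_{1\leq i\leq24,\ 1\leq j\leq n},
\]
where $\Tr$ is the trace to $\F_2$. Thus $\phi$ is additive, and hashes each coordinate to a column of $24$ bits. Its analysis is that of the powering construction of small-bias spaces~\cite{AGHP}. We state it over any base field for later use.

\begin{lemma}\label{lem:bias}
Let $K$ be a finite extension of $\F_q$, with trace $\Tr$. Let $p_1,\dots,p_N\in K[U]$ have degree at most $D$ and be linearly independent over $\F_q$. For independent uniform $\beta,\gamma\in K$,
\[
\Pr\bigl[\Tr(\beta\,p_k(\gamma))=0\text{ for all }k\bigr]\leq q^{-N}+D/|K| .
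\]
\end{lemma}

\begin{proof}
For fixed $\gamma$ the probability is $q^{-r}$, where $r$ is the $\F_q$-rank of the elements $p_k(\gamma)$. This equals $q^{-N}$ times the number of $\lambda\in\F_q^N$ with $\sum_k\lambda_kp_k(\gamma)=0$. Each non-zero $\lambda$ satisfies this equation for at most $D$ values of $\gamma$.
\end{proof}

\begin{lemma}\label{lem:good}
Let $\Li$ be a set of at most $2^n$ arrays in $K^{(m+1)\times n}$. There are $\theta,\beta,\gamma\in K$ such that every $e\in\Li$ satisfies
\begin{equation}\label{eq:good}
\supp\bar e=\supp e\qquad\text{and}\qquad\wt\phi(\bar e)\geq\wt e-\tau .
\end{equation}
\end{lemma}

\begin{proof}
For $j\in\supp e$, the symbol $\bar e_j$ is a non-zero polynomial in $\theta$ of degree at most $m$. So the first condition excludes at most $2^nnm<|K|$ values of $\theta$. Fix another value.

The second condition fails only if, for some $e\in\Li$ and some set $A\subseteq\supp\bar e$ of size $\tau+1$, all columns of $\phi(\bar e)$ in $A$ vanish. There are at most $2^{2n}$ pairs $(e,A)$. For each pair, apply Lemma~\ref{lem:bias} to the $24(\tau+1)>3n$ monomials $\bar e_jU^{24(j-1)+i}$ with $j\in A$. The total probability of failure over $\beta,\gamma$ is at most
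\[
2^{2n}\bigl(2^{-3n}+24n\,2^{-5n}\bigr)<1,
\]
since $n\geq3$.
\end{proof}

\subsection{The Protocol}

\begin{framed}
\begin{protocol}\label{prot}
Alice's secret is padded and written as $s^{(1)},\dots,s^{(m)}\in K$.

\begin{itemize}
\item[I.] Bob draws an array $x$ whose rows $x^{(0)},\dots,x^{(m)}$ are independent uniform words of $\C$. Column $j$ goes over channel $j$.

\item[II.] Alice receives $y=x+e$. She forms the list $\Li$ of all arrays $e'$ of weight at most $t$ such that the rows of $y-e'$ lie in $\C$. By a fixed rule that depends only on $\Li$, she selects $\theta,\beta,\gamma$ satisfying~\eqref{eq:good} on all of $\Li$, and an element $\tilde e\in\Li$ of least weight $u$. She sends:
\begin{itemize}
\item[(i)] $\theta,\beta,\gamma$, $\supp\tilde e$ and $\phi(\bar y)$, by ordinary broadcast;
\item[(ii)] the word $\bar y$, by $\tau$-generalized broadcasts;
\item[(iii)] for each $a=1,\dots,m$, by one $u$-generalized broadcast, the $u$ symbols of $\tilde e^{(a)}$ on $\supp\tilde e$ and the symbol $s^{(a)}+h(y^{(a)})$.
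\end{itemize}

\item[III.] Bob reads (i) and computes $\phi(\bar e)=\phi(\bar y)-\phi(\bar x)$.
\begin{itemize}
\item[-] If $\wt\phi(\bar e)\geq\tau$, he uses $\supp\phi(\bar e)$ to decode (ii), and sets $E=\supp(\bar y-\bar x)$.
\item[-] Otherwise he sets $E=\supp\tilde e$.
\end{itemize}
He uses $E$ to decode (iii). For each $a$ he finds the word $e^{(a)}$ supported in $E$ with $e^{(a)}-\tilde e^{(a)}\in\C$, and removes the mask $h(x^{(a)}+e^{(a)})$.
\end{itemize}
\end{protocol}
\end{framed}

\begin{thm}\label{thm:upper}
Protocol~\ref{prot} is private and reliable, has an MDS first round, and has cost $2n\ell+O(n^2+n\log\ell)$.
\end{thm}

\begin{proof}
Since $\C$ has distance $t+1$, each set of $t$ channels contains the support of at most one element of $\Li$. So $|\Li|\leq2^n$, and Lemma~\ref{lem:good} applies. The true error $e$ belongs to $\Li$.

\emph{Reliability.} The support of $\phi(\bar e)$ lies in that of $e$, so it consists of Eve's channels. In the first case of step III, Bob therefore decodes $\bar y$ correctly, and $E=\supp\bar e=\supp e$ by~\eqref{eq:good}. In the second case, \eqref{eq:good} gives $\wt\tilde e\leq\wt e<2\tau\leq t/2$. The rows of $e-\tilde e$ are then codewords of weight at most $t$. Hence $e=\tilde e$, and again $E=\supp e$.

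In both cases Bob knows $\wt e\geq u$ of Eve's channels, so he decodes (iii) correctly. The word he then looks for is the true row $e^{(a)}$, since no non-zero codeword is supported in $E$.

\emph{Privacy.} We may even give Eve the whole reply. Condition on her coins and on what she reads in the first round. This fixes $e$. The list $\Li$ depends only on $e$, because the rows of $x$ lie in $\C$. So $\theta,\beta,\gamma$ and $\tilde e$ are fixed too.

Let $\C_0$ be the subcode of the words on which Eve reads only zeros. Under the conditioning, the rows $x^{(a)}$ are independent and uniform on fixed cosets of $\C_0$. The row $x^{(0)}$ has coefficient $1$ in $\bar x$, so $\bar x$ is independent of $(x^{(1)},\dots,x^{(m)})$. The symbols $h(x^{(1)}),\dots,h(x^{(m)})$ are therefore jointly uniform and independent of $\bar x$. The reply is a function of $e$, of $\bar x$ and of the sums $s^{(a)}+h(x^{(a)})$, so its law does not depend on the secret.

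\emph{Cost.} On each channel:
\begin{itemize}
\item step I takes $(m+1)\kappa$ bits;
\item step II-(i) takes $3\kappa+25n$ bits;
\item step II-(ii) takes $\lceil n/(\tau+1)\rceil\kappa\leq8\kappa$ bits;
\item step II-(iii) takes $m\kappa$ bits.
\end{itemize}
As $m\kappa<\ell+\kappa$, the total is less than $2\ell+14\kappa+25n$ bits per channel.
\end{proof}

Together with Corollary~\ref{cor:mds}, this shows that the optimal cost with an MDS first round is $\Theta(n\ell+n^2)$. Together with Theorem~\ref{thm:rate}, it shows that the optimal rate over all protocols is $(2+o(1))n$ as soon as $\ell/n\to\infty$. Bob runs in polynomial time, but Alice needs time exponential in $n$ to build $\Li$ and to check~\eqref{eq:good}.

\section{Extension to Linear Eavesdropping and Tampering}\label{sec:rank}

We turn to the generalized model of~\cite[Section~7]{SZ}. We stack all that is sent in one round into a matrix over $\F_q$ with $n$ columns. At the start, Eve chooses an $n\times t$ matrix $\Lambda$ over $\F_q$ and a subspace $M\subseteq\F_q^n$ of dimension at most $t$. When a matrix $x$ is sent, she learns $x\Lambda$ and may add to $x$ any matrix whose rows lie in $M$.

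In this section the secret lies in $\F_q^\ell$ and we count symbols of $\F_q$. If the two rounds have $m_1$ and $m_2$ rows, the cost is $n(m_1+m_2)$. The classical adversary is a special case of this one, so Theorem~\ref{thm:rate} and its proof give $m_1,m_2\geq\ell$ for every protocol.

\subsection{The Lower Bound in the Rank Metric}

We call the first round \emph{rank-uniform} if $XQ$ is uniformly distributed for every $n\times(t+1)$ matrix $Q$ of full rank over $\F_q$. This holds when Bob sends independent random words of an MRD code of dimension $t+1$, as in~\cite{SZ}. Indeed, such a code has minimum rank $t+1$, so the map $c\mapsto cQ$ is injective on it, and hence bijective.

\begin{thm}\label{thm:ranklower}
In the generalized model, every protocol with a rank-uniform first round has $m_2\geq t(t+1)/2-2$. Its cost is thus at least $n^3/8-O(n^2)$.
\end{thm}

\begin{proof}
We follow Lemma~\ref{lem:mix} and Theorem~\ref{thm:main}, with subspaces in place of subsets. Fix a column $a\in\F_q^{m_1}$. Let $\nu$ be the uniform law on $m_1\times2t$ matrices, and let $\mu$ be the law of the first $2t$ columns of $X$, given that the last one is $a$. Under $\mu$, the matrix $xQ$ is uniform for every $2t\times t$ matrix $Q$ of full rank.

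Draw $x$ from $\mu$ and, independently, a uniformly random pair $(M,M')$ of complementary $t$-dimensional subspaces of $\F_q^{2t}$. Obtain $y$ and $y'$ by adding to $x$ independent uniform matrices with rows in $M$ and in $M'$ respectively. We claim that for all real functions $f$ and $g$,
\begin{equation}\label{eq:rankmix}
\bigl|\,\Ex[f(y)g(y')]-\Ex_\nu f\cdot\Ex_\nu g\,\bigr|\leq\epsilon\,\|f\|\|g\|,\qquad\epsilon=4q^{-t(t+1)/2}.
\end{equation}

Fix a non-trivial additive character $\omega$ of $\F_q$, and expand $f$ and $g$ in the characters $\chi_P(x)=\omega(\sum_{i,j}P_{ij}x_{ij})$. Let $F_r$ be the sum of the terms $\hat f(P)\chi_P$ for which $P$ has rank $r$ and rows in $M^\perp$. Define $G_r$ in the same way from $g$ and $M'^\perp$. As in~\eqref{eq:expand},
\[
\Ex[f(y)g(y')]=\sum_{r,r'\geq0}\Ex_{M,M'}\,\Ex_\mu[F_rG_{r'}],
\]
and the term $r=r'=0$ is $\Ex_\nu f\cdot\Ex_\nu g$.

If $0<r+r'\leq t$, then $F_rG_{r'}$ is a combination of characters $\chi_{P+P'}$ in which $P+P'$ has rank at most $t$. Also $P+P'\neq0$, since $M^\perp\cap M'^\perp=0$. Such a character is a non-trivial character of some $xQ$, so it has mean zero under $\mu$.

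In general, $F_r$ is a function of $xQ$, where the columns of $Q$ form a basis of $M^\perp$. Thus $\Ex_\mu|F_r|^2=\|F_r\|^2$. For $r\leq t$, the uniformly random subspace $M^\perp$ contains a given subspace of dimension $r$ with probability
\[
\prod_{k=0}^{r-1}\frac{q^t-q^k}{q^{2t}-q^k}\leq q^{-tr}.
\]
The two uses of Cauchy-Schwarz in Lemma~\ref{lem:mix} now bound the sum of the terms with $r+r'=d$ by $q^{-td/2}\|f\|\|g\|$. Summing over $d\geq t+1$ proves~\eqref{eq:rankmix}.

Now fix a column $z\in\F_q^{m_2}$ and distinct secrets $s,s'$. Let $f(y)$ be the probability that the last column of the reply is $z$, when Alice receives $(y,a)$ and has the secret $s$. Define $g$ in the same way with $s'$. View $M$ and $M'$ as subspaces of $\F_q^n$ with last coordinate zero. Two replies with the same last column differ by a matrix with rows in $M+M'$. So Eve can turn them into the same matrix, using $M$ in one execution and $M'$ in the other. Reliability therefore forces $f(y)g(y')=0$, and~\eqref{eq:rankmix} gives $\min(\Ex_\nu f,\Ex_\nu g)\leq\epsilon$.

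Finally, let Eve read the last $t$ columns and add uniform noise to them in the first round. Alice receives a uniform matrix, whose last column is known to Eve. Given that this column is $a$, Eve sees $z$ with probability $\Ex_\nu f$ for the secret $s$, and $\Ex_\nu g$ for $s'$. By privacy these are equal, so $\Ex_\nu f\leq\epsilon$. Summing over $z$ gives $q^{m_2}\epsilon\geq1$.
\end{proof}

\subsection{The Protocol in the Rank Metric}

\begin{thm}\label{thm:rankupper}
In the generalized model there is a protocol of cost $2n\ell+O(n^3+n\log\ell)$ whose first round consists of independent random words of an MRD code of dimension $t+1$. Alice runs in exponential time.
\end{thm}

\begin{proof}
We run Protocol~\ref{prot} with $\kappa=5n^2+\lceil\log_q\ell\rceil$ and $K=\F_{q^\kappa}$, writing each symbol of $K$ as a column over $\F_q$. We keep $m=\lceil\ell/\kappa\rceil$ and $\tau=\lfloor t/4\rfloor$. Four ingredients change.

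\emph{Supports.} The support of an array $v$ is now the subspace of $\F_q^n$ orthogonal to $\{\lambda\in\F_q^n:v\lambda=0\}$, that is, the row space of $v$ written over $\F_q$. The weight is its dimension, and is still subadditive. Eve's errors have support in $M$. The rows of $\tilde e$ lie in the $K$-span of $\supp\tilde e$. Alice sends a basis of this support in (i), and the $u$ coordinates of $\tilde e^{(a)}$ in that basis in (iii).

\emph{Codes.} We use Gabidulin codes~\cite{Gab}. The points $\alpha_0,\dots,\alpha_n$ are linearly independent over $\F_q$, and the code of dimension $k$ consists of the evaluations of the polynomials $p(U)=\sum_{i<k}p_iU^{q^i}$. Such a polynomial is $\F_q$-linear, and its values at $k$ independent points can be prescribed freely and determine it. In length $n'$ the minimum weight is $n'-k+1$. For $k=t+1$, the value $h(c)=p(\alpha_0)$ is a $K$-linear function of $c$. It is uniform and independent of $c\Lambda$, because $c\Lambda$ lists the values of $p$ at $t$ points of the span of $\alpha_1,\dots,\alpha_n$.

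\emph{Broadcast.} Suppose that Bob knows a subspace $E\subseteq M$ of dimension $u$, and that Alice sends a word of the code of dimension $u+1$. Bob multiplies what he receives by a matrix whose columns form a basis of $E^\perp$. He gets a Gabidulin word of length $n-u$ and distance $2(t-u)+1$, with an error of weight at most $t-u$, so he can decode. Ordinary broadcast is the case $u=0$.

\emph{Hashing.} Let $\phi$ apply to every coordinate the same $\F_q$-linear map
\[
\psi:K\to\F_q^{24n},\qquad\psi(v)=\bigl(\Tr(\beta\gamma^iv)\bigr)_{1\leq i\leq24n}.
\]
Then $\supp\phi(\bar e)\subseteq\supp\bar e\subseteq\supp e$. We check that~\eqref{eq:good} can be met. Each subspace of dimension $t$ contains the support of at most one element of $\Li$, so $|\Li|\leq q^{n^2}$. The first condition asks that $\bar e\lambda\neq0$ whenever $e\lambda\neq0$, which excludes at most $q^{n^2+n}m<|K|$ values of $\theta$.

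For the second condition, let $S\subseteq K$ be the $\F_q$-span of the symbols of $\bar e$. Then $\wt\bar e=\dim S$ and $\wt\phi(\bar e)=\dim\psi(S)$. So the condition fails only if $\psi$ vanishes on a subspace of $S$ of dimension $\tau+1$, and there are at most $q^{n^2}$ of these. For one with basis $v_0,\dots,v_\tau$, apply Lemma~\ref{lem:bias} to the $24n(\tau+1)>3n^2$ monomials $v_kU^i$, which are independent over $\F_q$. The total probability of failure is at most $q^{2n^2}(q^{-3n^2}+24n\,q^{-5n^2})<1$.

With these changes, the proofs of reliability and privacy in Theorem~\ref{thm:upper} apply as written. One reads ``a subspace of $M$'' for a set of Eve's channels, and takes $\C_0=\{c\in\C:c\Lambda=0\}$.

Step I sends $m+1$ words of $K^n$. Part (i) carries at most $3\kappa+25n^2\leq8\kappa$ symbols of $\F_q$, so it takes $8$ words. Part (ii) takes at most $8$ words, and part (iii) takes $m$. The cost is at most $n\kappa(2m+17)\leq2n\ell+19n\kappa$.
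\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The approach of Spini and Z\'emor can be improved by a logarithmic factor in communication complexity, and by no more. With an MDS first round the optimal cost is $\Theta(n\ell+n^2)$ bits, and with an MRD first round of dimension $t+1$ in the generalized model it is $\Theta(n\ell+n^3)$ symbols. In both cases the overhead on each channel has the order of the logarithm of the number of sets, or subspaces, from which Eve chooses.

Only the bound $2n\ell$ is proved for all two-round protocols. Theorem~\ref{thm:main} gives nothing when a few shares satisfy relations that are not explained by a part which Eve can always read, and we do not claim that such protocols need $n^2$ bits. A subquadratic protocol must, however, give up $(t+1)$-wise independence, and a protocol of cost $o(n^{3/2})$ must also give up linearity or symmetry in its first round.

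We leave two questions open. Can the $\Omega(n^{3/2})$ bound for symmetric linear first rounds be raised to $\Omega(n^2)$? And can cost $O(n^2)$ be reached with an MDS first round in polynomial time?

\end{document}
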